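\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb E}

\title{Differential Privacy of Gossip without Noise Cancellation:\\
Optimal Rates in Degree, Rounds and Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when plain gossip, meaning any linear protocol with public nonnegative weights and independent noise, can be as private as a trusted aggregator. For Gaussian noise and every graph, the smallest possible error of a private sum is the value of an explicit convex program over walks. For expanders with $n$ nodes of degree $D$, with $R$ rounds and $m$ colluding nodes, we evaluate this program up to constant factors. The error exceeds that of a trusted aggregator by the factor
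$$
1+\frac{m}{D^{\alpha}}\Bigl(\frac nR+m\Bigr),
$$
where $\alpha=1$ if nodes see their incoming messages and $\alpha=2$ if they see only their own states. The lower bound holds on every graph of degree at most $D$, for all noise distributions and all time-varying weights. It shows that linear protocols on sparse networks need either cancelling noise or a nearly linear number of rounds. The optimal protocol may need exponentially long messages. Against a single node that sees its messages, we attain the optimal rate with $O(d+n)$ numbers per node in dimension $d$. This gives private training for arbitrary losses at a centralized noise level.
\end{abstract}

\section{Introduction}

A trusted aggregator can release a sum of $n$ bounded values with differential privacy (DP) at a variance that does not depend on $n$. If each node must protect its value alone, the variance is $n$ times larger~\citep{chan}. Decentralized protocols close this gap in two ways. One is to add large noise terms that later cancel~\citep{gopa,decor,inca}. This needs coordination, and accuracy suffers when a cancellation fails. The other is to use independent noise and to rely on each participant seeing only part of the computation~\citep{cb,muffliato,unified}.

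\citet{kk} ask when the second approach reaches the centralized trade-off. For a fixed symmetric gossip matrix and an observer of one node's state, they give a sufficient condition in terms of a Toeplitz symbol. When it fails, one would like to know whether the fault lies with the matrix or with the approach. The weights could be directed or could change over time, the noise could be placed differently, and a node could keep several running sums. We know of no earlier result that says how much these choices can achieve.

\para{This paper.} We optimize over all of them. We call a linear protocol \emph{plain} if its weights are nonnegative and its noise variables are independent. Its \emph{overhead} is its variance divided by that of a trusted aggregator with the same DP guarantee. The guarantee must hold for every target node and every coalition of at most $m$ other nodes. Table~\ref{tab} gives the optimal overhead.

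\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
View & Optimal overhead & Centralized rate if and only if\\
\midrule
Messages & $1+mn/(DR)+m^2/D$ & $DR\gtrsim mn$ and $D\gtrsim m^2$\\
States & $1+mn/(D^2R)$ & $D^2R\gtrsim mn$\\
\bottomrule
\end{tabular}
\caption{Plain protocols on expanders of degree $D$, up to constants, for $m\le cD$ and $R\ge C\log(en/D)$. The lower bounds need no expansion.}
\label{tab}
\end{table}

\para{Our Contributions.}
\begin{itemize}
\item \textbf{An exact formula for every graph, Theorem~\ref{thm:exact}.} The optimal overhead with Gaussian noise equals a minimax $\chi^2$-type divergence between two random routes, one for the data and one for the noise.

\item \textbf{Matching lower and upper bounds, Theorems~\ref{thm:lower} and~\ref{thm:upper}.} These give Table~\ref{tab}. With polylogarithmic degree and rounds, no plain protocol improves on local DP by more than a polylogarithmic factor. On the complete graph, $O(\sqrt n)$ rounds give the centralized rate against $\sqrt n$ colluders who see their messages, and no number of rounds allows coalitions of larger order.

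\item \textbf{Low communication and learning, Theorem~\ref{thm:efficient} and Corollary~\ref{cor:learning}.} For one observer of messages, a suitable overlay attains the optimal rate with $O(d+n)$ numbers per node. We obtain a privacy guarantee for gradient descent on arbitrary losses, and a lower bound for decentralized DP gradient descent with any gossip schedule.
\end{itemize}

\para{Relation to \citet{kk}.} Their recursion, with contributions held constant in time, is one plain protocol, and our lower bound with $\alpha=2$ applies to their observer. They compute the privacy of that protocol for general streams. We study one sum and find the best protocol. We also show that their symbol condition can hold for all pairs only if $D\ge\sqrt n/6$ (Proposition~\ref{prop:symbol}), whereas other plain protocols reach the centralized rate at constant degree.

\para{Relation to other work.} \citet{cb} introduced network DP. They reach the centralized rate against one observer by passing a token around a ring, which is the case $D=O(1)$, $R=\Theta(n)$, $m=1$ of our formula. Their protocol for the complete graph takes $\Omega(n)$ sequential steps and uses a secret route, so it lies outside our model. \citet{muffliato} obtain amplification for gossip on average over pairs of nodes, and \citet{unified} give an accountant for a given linear protocol. The lower bounds of \citet{bno} and \citet{chan} cover nonlinear protocols, but rely on a coalition that can surround the target. Below that size, pairwise cancelling noise has constant overhead as long as the honest nodes are a connected majority~\citep{gopa}. Our bounds therefore separate protocols with and without cancellation. We credit borrowed techniques where they are used.

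\section{Background}

\subsection{Differential Privacy}

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if its outputs on neighboring inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$~\citep{gdp}. This property survives post-processing, and the values $\mu^2$ add under adaptive composition. Views of linear protocols with Gaussian noise are Gaussian mechanisms, so for them $\mu$ determines the whole $(\varepsilon,\delta)$-profile.

By data processing, the output laws of a $\mu$-GDP mechanism satisfy $\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{\mu^2}-1$, which is at most $2\mu^2$ for $\mu\le1$. We also use the Hammersley--Chapman--Robbins inequality, an instance of Cauchy--Schwarz: for every statistic $Y$,
\begin{equation}\label{eq:hcr}
(\E_1Y-\E_0Y)^2\le\chi^2(\mathbb P_1\|\mathbb P_0)\,\E_0Y^2 .
\end{equation}

\subsection{Linear Protocols and Views}

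Let $G$ be a connected graph on $[n]$, $n\ge2$, with neighborhoods $N_j\not\ni j$ and degrees at most $D\le n$. Node $j$ holds $x_j\in[0,1]$, and a fixed root $o$ is to learn the sum. An \emph{$R$-round linear protocol} has finitely many \emph{registers}. Register $u$ has a time $t(u)\in\{0,\dots,R\}$, an owner $k(u)\in[n]$ and the value
\begin{equation}\label{eq:protocol}
y_u=\sum_v w_{uv}\,y_v+c_u\,x_{k(u)}+\xi_u .
\end{equation}
The coefficients are public. We write $v\to u$ if $w_{uv}\ne0$. This is allowed only if $t(u)=t(v)+1$ and the two owners are equal or adjacent. The noise variables $\xi_u$ are centered with finite variance, and their joint law does not depend on $x$.

The output is a register $*$ of time $R$ owned by $o$. Its value is $\sum_ja_jx_j$ plus noise of variance $V$. The protocol is \emph{unbiased} if all $a_j=1$. It is \emph{plain} if all $w_{uv},c_u\ge0$ and the $\xi_u$ are independent. Gossip with static, time-varying or directed nonnegative matrices is plain. So are token passing along public routes and aggregation along trees.

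\para{Views.} The \emph{state view} of a coalition $K$ consists of the output $y_*$, the inputs of $K$, and $(y_u,\xi_u)$ for all registers owned by $K$. The \emph{message view} also contains $y_v$ whenever $v\to u$ and $k(u)\in K$. Throughout,
$$
\alpha=1\ \text{ for the message view},\qquad \alpha=2\ \text{ for the state view}.
$$
The message view is the usual one in network DP. The state view models a node that learns only weighted sums over its neighborhood.

A protocol is \emph{$(m,\mu)$-private} if the view of every $K$ with $1\le|K|\le m$ is $\mu$-GDP with respect to every $x_j$, $j\notin K$. A trusted aggregator with Gaussian noise has $V=1/\mu^2$. We therefore define the optimal overhead as
$$
\Lambda_\alpha(G,R,m):=\inf\mu^2V,
$$
where the infimum is over unbiased $(m,\mu)$-private plain protocols with Gaussian noise. Rescaling the noise shows that it does not depend on $\mu$. Finally, let
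\begin{equation}\label{eq:phi}
\Phi_\alpha(R):=1+\frac m{D^\alpha}\Bigl(\frac nR+m\Bigr).
\end{equation}

\section{Exact Privacy of the Best Plain Protocol}

A \emph{route} is a sequence of nodes $r=(r_t,\dots,r_R)$ with $0\le t\le R$ and $r_R=o$, in which consecutive entries are equal or adjacent. Its \emph{trace} $\tau_K(r)$ is the symbol $\varnothing$ if $r$ avoids $K$, and the symbol $\dagger$ if $r$ starts in $K$. Otherwise let $s$ be the first time with $r_s\in K$, and set
$$
\tau_K(r)=\begin{cases}(r_{s-1},r_s,\dots,r_R)&\text{for the message view},\\ (r_s,\dots,r_R)&\text{for the state view}.\end{cases}
$$
For distributions $\pi,\nu$ on routes, with the convention $0/0=0$, put
$$
Q_K(\pi,\nu):=\sum_{\omega}\frac{\pi(\tau_K=\omega)^2}{\nu(\tau_K=\omega)} .
$$
This is one plus the $\chi^2$-divergence between the two laws of the trace.

\begin{thm}\label{thm:exact}
Suppose that $m<n$ and every node is within distance $R$ of $o$. For both views,
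$$
\Lambda_\alpha(G,R,m)=\min_{\nu,\pi_1,\dots,\pi_n}\ \max_{1\le|K|\le m,\ j\notin K}Q_K(\pi_j,\nu),
$$
where $\nu$ is a distribution on routes and $\pi_j$ is a distribution on routes that start at $j$.
\end{thm}

\para{The optimal protocol.} The program is convex, since $(a,b)\mapsto a^2/b$ is. A solution gives a simple protocol. Each route $r$ starts with its own noise $\mathcal N(0,V\nu(r))$, and with the share $\pi_j(r)x_j$ if it starts at $j$. Values travel along their routes and are added as soon as their remaining routes agree. Noise is thus merged but never copied. Ordinary gossip instead sends one noisy value to all neighbors, so a single neighbor learns the mask that protects it from all the others.

\para{Interpretation.} The coalition intercepts one particle and must decide whether it is data from $j$ or noise. This resembles sender anonymity in Crowds~\citep{crowds} and in rumor spreading~\citep{rumor}, with the noise acting as cover traffic.

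\section{Necessary and Sufficient Conditions for Centralized Guarantees}

\subsection{Lower Bound}

We state the lower bound for all linear protocols. Let $\bar h_u$ be the coefficient that $\xi_u$ would have in the output if each weight were replaced by its absolute value. The \emph{gross variance} is
$$
\bar V:=\sum_{u,v}|\operatorname{Cov}(\xi_u,\xi_v)|\,\bar h_u\bar h_v .
$$
Always $\bar V\ge V$, and $\bar V=V$ for plain protocols.

\begin{thm}\label{thm:lower}
Consider any $R$-round linear protocol on $G$, with $R\ge1$ and $1\le m\le D$. Let $\chi_j^2$ be the largest $\chi^2$-divergence of the view at $x=e_j$ from the view at $x=0$, over coalitions of at most $m$ nodes other than $j$. Then
\begin{equation}\label{eq:lower}
\sum_{j\ne o}\frac{a_j^2}{\chi_j^2}\ \le\ \frac{6D^\alpha}{m}\,\min\Bigl\{R+1,\frac{2n}m\Bigr\}\,\bar V .
\end{equation}
In particular, an unbiased $(m,\mu)$-private protocol with $\mu\le1$ has
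$$
\mu^2\bar V\ge\Phi_\alpha(R)/100 .
$$
Both statements remain true if the coalition is not shown its noise variables, and sees the output only when it contains $o$. They also hold for protocols on $G$ chosen by public randomness, with $a_j$ and $\bar V$ replaced by their means.
\end{thm}

Inequality~\eqref{eq:lower} bounds a harmonic mean over the targets. The loss of privacy therefore affects most nodes, and not just one badly placed node. For protocols with cancellation, the theorem gives the amount of noise that must be injected before cancelling.

\para{Proof on a high level.} The input of $j$ must leave $j$ for the last time through one of $D$ edges, and the neighbor at that edge can compute exactly this part of the output. To hide the input, enough noise must leave with it. One unit of noise can serve in this way at $R+1$ nodes at most. It also stops being useful once a colluder has seen it, which happens after about $n/m$ distinct nodes.

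\subsection{Upper Bound}

\begin{thm}\label{thm:upper}
Suppose that all degrees lie in $[D/2,D]$ and that the simple random walk on $G$ has absolute spectral gap $\gamma>0$. If $1\le m\le\gamma D/20$ and $R\ge10\gamma^{-1}\log(en/D)$, then for both views
$$
\frac{\Phi_\alpha(R)}{100}\ \le\ \Lambda_\alpha(G,R,m)\ \le\ C\Bigl(1+\frac m{(\gamma D)^\alpha}\Bigl(\frac nR+m\Bigr)\Bigr),
$$
where $C$ is an absolute constant.
\end{thm}

The noise follows a stationary random walk of length about $\min\{R,n/m\}$, and each input joins it at a uniformly chosen time. Gradual injection of inputs is also used by \citet{inca}, together with cancelling noise. Theorem~\ref{thm:upper} gives Table~\ref{tab}, since $m^2/D^2\le1$.

\para{Erd\H{o}s--R\'enyi graphs.} If $np\ge C\log n$ for a large constant $C$, then with high probability $G(n,p)$ satisfies the hypotheses with $D\asymp np$ and $\gamma\ge1/2$~\citep{chung}. Against one observer, and for $R\ge20\log(en/D)$, the centralized rate is attainable exactly when $R\gtrsim1/p$ in the message view. In the state view the condition is $R\gtrsim1/(np^2)$.

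\para{The symbol condition.} For a symmetric, doubly stochastic and primitive matrix $W$, the symbol of \citet{kk} can be written for $0<|\theta|\le\pi$ as
$$
\mu_{ij}(\theta)=\frac{|g_j|^2}{\|g\|_2^2},\qquad g=(e^{-\mathrm i\theta}I-W)^{-1}e_i .
$$
Their condition for the centralized rate is $\mu_{ij}\le1/n$.

\begin{prop}\label{prop:symbol}
If each row of $W$ has at most $D$ nonzero off-diagonal entries, then $\mu_{ij}(\theta)\ge1/(36D^2)$ for some $i\ne j$ and some $\theta$. Hence the symbol condition can hold for all pairs only if $D\ge\sqrt n/6$.
\end{prop}

Thus the condition demands the degree that Table~\ref{tab} requires for a constant number of rounds, however long the protocol runs.

\section{A Protocol with Low Communication}

The protocol of Theorem~\ref{thm:upper} has one register per route, so its size can be exponential in $R$. For a single observer of messages this can be avoided if we may choose the network. In this section each input is a sum of vectors from the unit ball of $\mathbb R^d$, and neighboring inputs differ in one summand.

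\begin{thm}\label{thm:efficient}
Let $11\le D\le n$, $R\ge4\log_2n$, $d\ge1$ and $\mu>0$. There are a graph of degree at most $D$ and an $R$-round protocol with the following properties.
\begin{enumerate}
\item[(a)] All nodes output the same vector $\sum_kx_k+\mathcal N(0,VI_d)$, where $\mu^2V\le C\bigl(1+n/(DR)\bigr)$ for an absolute constant $C$.
\item[(b)] The message view of each node is $\mu$-GDP with respect to every other node.
\item[(c)] Each node sends and receives $O(d+n)$ real numbers in total.
\end{enumerate}
Apart from a public encoding of the inputs and decoding of the result, the protocol only draws independent Gaussian noise and forms sums.
\end{thm}

\para{Proof on a high level.} We spread each input evenly over its coordinates with a Kashin representation~\citep{kashin}, as \citet{pbm} do for secure aggregation. Different coordinates are then summed along different families of lines over a finite field. Two nodes share a line in only an $O(1/D)$ fraction of the coordinates. The construction interpolates between the token of \citet{cb} and the reduce-scatter step of all-reduce~\citep{allreduce}.

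\section{Consequences for Decentralized Learning}

For the lower bound, consider decentralized DP gradient descent on $f=\frac1n\sum_kf_k$,
\begin{equation}\label{eq:dgd}
q_k^t=\theta_k^t-\eta_t\bigl(\nabla f_k(\theta_k^t)+\xi_k^t\bigr),\qquad \theta^{t+1}=W_tq^t,\qquad\theta^0=0 .
\end{equation}
Here the $W_t$ are public nonnegative matrices supported on the edges of $G$ and the diagonal. The noise variables are independent and centered, with arbitrary finite variances. In the state view node $k$ sees its own $q_k^t$ and $\theta_k^t$.

\begin{cor}\label{cor:learning}
\begin{enumerate}
\item[(a)] For arbitrary losses, $S$ steps of gradient descent with per-sample gradients clipped to norm one can be run on the network of Theorem~\ref{thm:efficient} in $SR$ rounds, so that the entire message view of each node is $\mu$-GDP with respect to any sample of another node. The iterates have the law of centralized DP gradient descent with noise variance $O\bigl((1+n/(DR))S/\mu^2\bigr)$ on the gradient sum.
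\item[(b)] Let $f_k(\theta)=\frac12(\theta-x_k)^2$ and $\eta_t\in[0,1]$. Suppose that $T\ge1$ rounds of~\eqref{eq:dgd} are $\mu$-GDP against all coalitions of at most $m\le D$ nodes, with $\mu\le1$. Then for every node $o$ and an absolute constant $c>0$,
$$
\sup_{x\in[0,1]^n}\E\bigl[f(\theta_o^T)-f^\star\bigr]\ \ge\ c\,\min\Bigl\{1,\frac{\Phi_\alpha(T)}{n^2\mu^2}\Bigr\}.
$$
\end{enumerate}
\end{cor}

\para{Comparison to centralized DP.} A trusted aggregator uses variance $4S/\mu^2$, so part (a) matches it up to a constant once $DR\ge n$. All gradients are evaluated at a common model. This avoids the dependence on hidden local states that \citet{kk} identify as the obstacle to a formal guarantee for~\eqref{eq:dgd}. By part (b), no choice of matrices or noise schedule gives a node's own model the centralized risk $O(1/(n\mu)^2)$, for fixed $\mu$ and large $n$, before $\Omega(mn/D^\alpha)$ rounds.

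\section{Conclusions}

We found the best privacy that gossip can provide without cancelling noise, exactly on every graph and in closed form up to constants on expanders. Degree and time can be traded against each other. In the message view, coalitions larger than order $\sqrt D$ rule out the centralized rate altogether.

The results have limitations. The lower bound concerns linear protocols with public weights, and does not cover secret routes or nonlinear messages. Coalitions are passive. Corollary~\ref{cor:learning}(a) spends $R$ rounds on each gradient step, whereas part (b) bounds only the total number of rounds. Finally, we attain the optimal rate for all $R$ with short messages only for one observer of messages and on a designed network. The optimal rate with polynomial communication remains open for larger coalitions and for the state view.

\appendix

\section{Auxiliary Lemma: Path Expansions}

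A \emph{path} is a sequence of registers $P=(u_0\to\dots\to u_\ell)$ with $\ell\ge0$. Its weight $w(P)$ is the product of the weights along it, and equals $1$ if $\ell=0$. It is \emph{complete} if it ends at the output register. Put $z_u:=c_ux_{k(u)}+\xi_u$ and $z_P:=z_{u_0}$. Iterating~\eqref{eq:protocol} gives
$$
y_u=\sum_{P\text{ ends at }u}w(P)\,z_P .
$$
For a function $f$ on complete paths, define
$$
Y[f]:=\sum_{P\text{ complete}}f(P)\,w(P)\,z_P ,
$$
so that $Y[1]=y_*$. For a set $L$ of nodes, let $y_u^L$ be the sum of $w(P)z_P$ over the paths that end at $u$ and contain no register of $L$ before $u$.

\begin{lem}\label{lem:subtract}
The value $y_u^L$ is a public linear combination of $y_u$ and the values of the registers owned by $L$.
\end{lem}

\begin{proof}
Each path counted in $y_u-y_u^L$ has a last register $v$ of $L$ before $u$. Cut it at $v$. The first part is an arbitrary path ending at $v$. The second is a path of positive length from $v$ to $u$ with no register of $L$ in its interior. If $b_{uv}$ is the total weight of these second parts, then $y_u-y_u^L=\sum_{k(v)\in L}b_{uv}y_v$.
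\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Step 1: from distributions to a protocol.} Given $\nu,\pi_1,\dots,\pi_n$ and $V>0$, take one register for each route $r=(r_t,\dots,r_R)$, with time $t$ and owner $r_t$. For $t<R$, connect it with weight $1$ to $(r_{t+1},\dots,r_R)$. Let $c_r=\pi_{r_t}(r)$ and $\xi_r\sim\mathcal N(0,V\nu(r))$. Then $y_r$ is the sum of $z_{r'}$ over the routes $r'$ that have $r$ as a final segment. The protocol is plain and unbiased, with variance $V$.

Fix $K$ and $j\notin K$. For a trace $\omega\ne\dagger$, let $Z_\omega$ be the sum of $z_r$ over the routes with that trace. Let $r$ be a register owned by $K$ or, in the message view, a register whose second entry is in $K$. A route that starts outside $K$ has $r$ as a final segment if and only if its trace does. Hence $y_r$ is a sum of some $Z_\omega$ and of terms $z_{r'}$ with $r'$ starting in $K$. The same is true of the output.

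The view is therefore a function of $(Z_\omega)_{\omega\neq\dagger}$ and of the inputs and noise of $K$. That noise is independent of the $Z_\omega$. The $Z_\omega$ are independent Gaussians with variances $V\nu(\tau_K=\omega)$, and $x_j$ enters $Z_\omega$ with coefficient $\pi_j(\tau_K=\omega)$. So the view is $\mu$-GDP with $\mu^2=Q_K(\pi_j,\nu)/V$. This proves ``$\le$''.

\emph{Step 2: statistics available in any protocol.} Now take an unbiased $(m,\mu)$-private plain protocol with $\xi_u\sim\mathcal N(0,\sigma_u^2)$. The owners along a complete path form a route, so the path has a trace. We claim that $K$ can compute $Y_\omega:=Y[\mathbf 1\{\tau_K=\omega\}]$ for every trace $\omega$.

For $\omega\notin\{\varnothing,\dagger\}$, let $h_u(\omega)$ be the total weight of the complete paths from $u$ with route $\omega$. In the state view and the message view, respectively,
$$
Y_\omega=\sum_{k(u)\in K}(y_u^K-z_u)\,h_u(\omega)
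\qquad\text{and}\qquad
Y_\omega=\sum_{k(v)\notin K}y_v^K\,h_v(\omega).
$$
In the second sum only registers with an arc into $K$ contribute, because the second entry of $\omega$ is in $K$. Both sums are computable by Lemma~\ref{lem:subtract}. Further, $Y_\dagger$ involves only the $z_u$ owned by $K$, and $Y_\varnothing$ is $y_*$ minus all the other $Y_\omega$.

\emph{Step 3: from a protocol to distributions.} Let $h_u$ be the total weight of the complete paths from $u$. Then $V=\sum_u\sigma_u^2h_u^2$, and $V>0$ because the output is private. For a complete path $P$ starting at $u$, set
$$
\nu(P):=\frac{\sigma_u^2\,h_u\,w(P)}V,\qquad \pi_j(P):=c_u\,w(P)\,\mathbf 1\{k(u)=j\}.
$$
These are probability distributions, by nonnegativity and $a_j=1$. They induce distributions on routes that do not depend on $K$.

Let $f$ be any function of the trace. By Step~2, $K$ can compute the Gaussian statistic $Y[f]$. The coefficient of $x_j$ in it is $\E_{\pi_j}f$. By Cauchy--Schwarz its variance is
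$$
\sum_u\sigma_u^2\Bigl(\sum_{P\text{ from }u}w(P)f(P)\Bigr)^2
\le\sum_u\sigma_u^2h_u\sum_{P\text{ from }u}w(P)f(P)^2=V\,\E_\nu f^2 .
$$
Privacy gives $(\E_{\pi_j}f)^2\le\mu^2V\,\E_\nu f^2$. Taking indicators shows that $\pi_j(\tau_K=\omega)=0$ whenever $\nu(\tau_K=\omega)=0$. Taking $f(\omega)=\pi_j(\tau_K=\omega)/\nu(\tau_K=\omega)$ gives $Q_K(\pi_j,\nu)\le\mu^2V$. This proves ``$\ge$''. The minimum exists because the objective is lower semicontinuous on a compact set.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a set $L$ of $\ell:=\lfloor m/2\rfloor$ nodes. For a complete path $P$, let $P^L$ be its initial segment up to and including the first register of $L$. If there is no such register, let $P^L=P$. Let $N_L(P)$ be the number of distinct owners on $P^L$.

Partition each neighborhood $N_j$ into blocks $B$ of size at most $\lceil m/2\rceil$, using at most $2D/m+1\le3D/m$ blocks. For $j\notin L\cup\{o\}$, each $L\cup B$ is a coalition of at most $m$ nodes that does not contain $j$.

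\emph{Step 1: the test statistics.} For $j\notin L\cup\{o\}$ and a block $B$ of $N_j$, let $f_{j,B}(P)$ be the indicator of the following event.
\begin{itemize}
\item Message view: $P^L$ contains a register of $j$, and the last such register is followed by a register of $B$.
\item State view: $P^L$ contains a register of $N_j$, and the last such register belongs to $B$.
\end{itemize}
Cutting the path at this last register gives, respectively,
$$
Y[f_{j,B}]=\sum_{k(v)=j}\ \sum_{k(u)\in B}y_v^L\,w_{uv}\,b_u
\qquad\text{and}\qquad
Y[f_{j,B}]=\sum_{k(u)\in B}y_u^L\,b'_u .
$$
Here $b_u$ is the total weight of the complete paths $P$ from $u$ for which $P^L$ has no register of $j$. Likewise, $b_u'$ is the total weight of those for which $P^L$ has no register of $N_j$ after $u$. These numbers are public. By Lemma~\ref{lem:subtract}, $L\cup B$ can compute $Y[f_{j,B}]$ from its own register values and, in the message view, its incoming messages.

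\emph{Step 2: the signal.} Let $P$ start at a register of $j$. The segment $P^L$ ends in $L\cup\{o\}$, so it leaves $j$ and enters $N_j$. Hence $\sum_Bf_{j,B}(P)=1$ in both views. The coefficients of $x_j$ in the statistics $Y[f_{j,B}]$ therefore sum to $a_j$. By~\eqref{eq:hcr} and Cauchy--Schwarz over the blocks,
\begin{equation}\label{eq:signal}
\frac{a_j^2}{\chi_j^2}\le\frac{3D}m\sum_B\E_0Y[f_{j,B}]^2,
\end{equation}
where $\E_0$ refers to the input $x=0$.

\emph{Step 3: the noise.} For each $P$ and $j$, at most one block has $f_{j,B}(P)=1$. In the message view this requires $j$ to be an owner on $P^L$. In the state view it requires $j$ to be a neighbor of such an owner. Thus
$$
\sum_{j,B}f_{j,B}(P)\le D^{\alpha-1}N_L(P).
$$
Write $\xi_P$ for the noise at the first register of $P$. Expanding the squares and using $f_{j,B}(P')\le1$,
\begin{equation}\label{eq:noise}
\sum_{j,B}\E_0Y[f_{j,B}]^2\le D^{\alpha-1}\sum_{P,P'}N_L(P)\,\bigl|w(P)\,w(P')\operatorname{Cov}(\xi_P,\xi_{P'})\bigr| .
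\end{equation}
Without the factor $N_L(P)$, the last sum equals $\bar V$.

\emph{Step 4: averaging over $L$.} Choose $L$ uniformly among sets of size $\ell$. Always $N_L(P)\le R+1$. Order the nodes by first appearance on $P$, with the remaining nodes at the end. Then $N_L(P)$ is at most the position of the first element of $L$, taken to be $n+1$ if $\ell=0$. This position has mean
$$
\frac{n+1}{\ell+1}\le\frac{2(n+1)}{m+1}\le\frac{2n}m .
$$
Also, each $j$ lies outside $L$ with probability at least $1/2$. Sum~\eqref{eq:signal} over $j\notin L\cup\{o\}$, apply~\eqref{eq:noise} and average over $L$. This gives~\eqref{eq:lower}. With public randomness the same statistics are computable from the view and the coins, and all expectations are also taken over the coins.

\emph{Step 5: the unbiased case.} Here $a_j=1$ and $\chi_j^2\le2\mu^2$. Using $n-1\ge n/2$ and $R+1\le2R$ in~\eqref{eq:lower},
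$$
\frac m{D^\alpha}\max\Bigl\{\frac nR,m\Bigr\}\le48\mu^2\bar V .
$$
Applying~\eqref{eq:hcr} to the output, which $o$ sees, gives $1\le2\mu^2V\le2\mu^2\bar V$. Hence $\Phi_\alpha(R)\le98\mu^2\bar V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\mu=1$. For the upper bound we use Theorem~\ref{thm:exact}.

\emph{Step 1: random walk estimates.} Let $W$ be the transition matrix of the simple random walk, let $d_k$ be the degrees, and put $\lambda=1-\gamma$. The stationary distribution satisfies $1/(2n)\le p(k)\le2/n$. The symmetric matrix $A_{ki}=W(k,i)\sqrt{d_k/d_i}$ has $\|Ae_k\|_2^2\le2/D$. Let $\Pi$ be the projector onto its top eigenvector $\sqrt p$. For $t\ge2$ we have $A^t-\Pi=A(A^{t-2}-\Pi)A$, and so
\begin{equation}\label{eq:mix}
|W^t(k,i)-p(i)|\le\sqrt{\frac{d_i}{d_k}}\cdot\frac2D\,\lambda^{t-2}\le\frac3D\,\lambda^{t-2}.
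\end{equation}
Put $t_0:=\gamma^{-1}\log(en/D)\ge1$. By~\eqref{eq:mix}, the diameter is at most $3+\gamma^{-1}\log(6n/D)\le5t_0\le R/2$. Define
$$
T:=\Bigl\lfloor\min\Bigl\{\frac R4,\frac n{16m}\Bigr\}\Bigr\rfloor,\qquad \beta:=\frac5{\gamma D}+\frac{4T}n .
$$
The minimum is at least $t_0$, because $n/(16m)\ge n/(\gamma D)\ge t_0$. So $T$ is at least half of the minimum, and
\begin{equation}\label{eq:T}
\lambda^{2T}\le\frac Dn,\qquad \frac nT\le32\Bigl(\frac nR+m\Bigr),\qquad m\beta\le\frac12 .
\end{equation}
From $W(k,i)\le2/D$ and~\eqref{eq:mix}, for all nodes $k$ and $i$,
\begin{equation}\label{eq:green}
\sum_{t=1}^{2T}W^t(k,i)\le\beta .
\end{equation}

\emph{Step 2: the distributions.} Under $\nu$, the route is a stationary walk $X_0,\dots,X_{2T}$, followed by a fixed shortest path from $X_{2T}$ to $o$, where it waits until time $R$. Under $\pi_j$, the route starts at $j$ at a uniform time in $\{0,\dots,T-1\}$, walks until time $2T$, and continues in the same way.

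Fix $K$ and $j\notin K$. The trace $\dagger$ has probability zero under $\pi_j$. Give each other route a label as follows.
\begin{itemize}
\item If it first meets $K$ at a time $t\le2T$, by a step from $k$ to $i$, the label is $(t,k,i)$ in the message view and $(t,i)$ in the state view.
\item Otherwise the label is $(\mathrm{end},k)$, where $k=X_{2T}\notin K$.
\end{itemize}
By the Markov property, the trace has the same conditional law given the label under $\nu$ and $\pi_j$. By data processing for $\chi^2$, $Q_K(\pi_j,\nu)$ is at most the sum of $\pi_j(\cdot)^2/\nu(\cdot)$ over all labels.

\emph{Step 3: probabilities of the labels.} Under $\nu$ and given $X_t$, the sequence $X_{t-1},\dots,X_0$ is a simple random walk from $X_t$, by reversibility. By~\eqref{eq:green} it meets $K$ with probability at most $m\beta\le1/2$. Hence, for $k\notin K$, $i\in K$ and $1\le t\le2T$,
$$
\nu(t,i)\ge\frac1{4n},\qquad \nu(t,k,i)\ge\frac{W(k,i)}{4n},\qquad \nu(\mathrm{end},k)\ge\frac{p(k)}2 .
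$$
Averaging over the starting time and using~\eqref{eq:green},
$$
\pi_j(t,i)\le\frac\beta T,\qquad \pi_j(t,k,i)\le\frac{\mathbf 1\{k=j\}+\beta}T\,W(k,i).
$$
Moreover, the labels of the first kind have total $\pi_j$-probability at most $m\beta$.

\emph{Step 4: summation.} On the labels $(t,i)$, and on the labels $(t,k,i)$ with $k\ne j$, the ratio $\pi_j/\nu$ is at most $4n\beta/T$. They contribute at most
$$
\frac{4nm\beta^2}T\le\frac{200\,mn}{(\gamma D)^2T}+\frac{128\,mT}n\le\frac{200\,mn}{(\gamma D)^2T}+8 .
$$
The labels $(t,j,i)$ occur only in the message view. Since $\beta\le1/2$, they contribute at most
$$
2T\cdot\frac{4n(1+\beta)^2}{T^2}\sum_{i\in K}W(j,i)\le\frac{36\,mn}{DT}.
$$
Under $\pi_j$, the law of $X_{2T}$ is an average of the rows $W^t(j,\cdot)$ with $t>T$. By convexity, reversibility, \eqref{eq:mix} and~\eqref{eq:T}, the labels $(\mathrm{end},k)$ contribute at most
$$
2\sup_{t>T}\sum_k\frac{W^t(j,k)^2}{p(k)}=2\sup_{t>T}\frac{W^{2t}(j,j)}{p(j)}\le2\Bigl(1+\frac{6n}D\lambda^{2T}\Bigr)\le14 .
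$$
Since $\gamma D\ge20$ and $\gamma\le1$, in both views
$$
Q_K(\pi_j,\nu)\le22+\frac{200\,m}{(\gamma D)^\alpha}\cdot\frac nT .
$$
The claim follows from~\eqref{eq:T}.
\end{proof}

\section{Proof of Proposition~\ref{prop:symbol}}

\begin{proof}
Let $i$ maximize $1-w_{ii}$, and let $\theta\in(0,1]$ be this maximum. Some $j\ne i$ has $w_{ji}\ge\theta/D$. The vector $g$ satisfies
$$
(e^{-\mathrm i\theta}-w_{kk})\,g_k-\sum_{l\ne k}w_{kl}\,g_l=\mathbf 1\{k=i\},
$$
where $|e^{-\mathrm i\theta}-w_{kk}|\le2\theta$ and $\sum_{l\ne k}w_{kl}\le\theta$. Put $U=\max_k|g_k|$ and $M=\max_{k\ne i}|g_k|$. The equation for $k=i$ gives $1\le3\theta U$. The equation for $k=j$ gives $(\theta/D)|g_i|\le3\theta M$, so $U\le3DM$. Taking imaginary parts in $g^*(e^{-\mathrm i\theta}I-W)g=\overline{g_i}$ gives
$$
\sin\theta\,\|g\|_2^2\le U\le3\theta U^2\le27\,\theta D^2M^2 .
$$
Since $\sin\theta\ge3\theta/4$, we obtain $\max_{k\ne i}\mu_{ik}(\theta)=M^2/\|g\|_2^2\ge1/(36D^2)$.
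\end{proof}

\section{Proof of Theorem~\ref{thm:efficient}}

We use Kashin's theorem in the following form~\citep{kashin}. There is an absolute constant $C_0$ such that, for every $d$ and $N=2d$, some $U\in\mathbb R^{d\times N}$ with $UU^\top=I_d$ has this property: every $x\in\mathbb R^d$ equals $Uz$ for some $z$ with $\|z\|_\infty\le C_0\|x\|_2/\sqrt N$.

\begin{proof}
\emph{Step 1: the network.} Let $q\ge2$ be the largest power of two with $4q+3\le D$, and let $H=\min\{\lfloor R/2\rfloor,\lfloor n/q\rfloor\}$. Divide the nodes into $J=\lceil n/(qH)\rceil$ groups of size $qH$. Fill up the last group with nodes from the other groups, which contribute zero there. Since $q\ge D/11$, we have $J=O(1+n/(DR))$.

Identify each group with $[H]\times\mathbb F_q$, and call $\{h\}\times\mathbb F_q$ its $h$th layer. Join consecutive layers completely and make the last layer a clique. Add a balanced binary tree on all $n$ nodes. Each node is in at most two groups, so the degrees are at most $4q+3$.

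Let $s\ge1$ be minimal with $F:=q^s\ge H$, so that $F\le qH\le n$. Choose distinct vectors $v_1,\dots,v_H\in\mathbb F_q^s$.

\emph{Step 2: the protocol.} Pad the inputs with zeros so that $F$ divides $d$. This increases $d$ by less than $n$. Each node replaces each of its summands by a Kashin representation and adds the results, obtaining $z_k\in\mathbb R^N$ with $Uz_k=x_k$. Assign a slope $b\in\mathbb F_q^s$ to each of the $N$ coordinates, using all slopes equally often.

For each group and each coordinate, with slope $b$, run $q$ tokens indexed by $a\in\mathbb F_q$. Token $a$ visits the nodes
$$
\bigl(h,\ a+\langle b,v_h\rangle\bigr),\qquad h=1,\dots,H .
$$
Every node of the group lies on exactly one of these tokens. The first node initializes the token with independent $\mathcal N(0,\sigma^2)$ noise, and each node on it adds its own value of the coordinate. The $q$ tokens are then sent to the \emph{collector} $(H,b_1)$, where $b_1$ is the first entry of $b$, and are added there.

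Finally, the collectors' totals are summed up the binary tree, the result is sent back down, and every node multiplies it by $U$. This takes at most $H+2\log_2n\le R$ rounds. The output is $\sum_kx_k+\mathcal N(0,Jq\sigma^2I_d)$. A collector handles $q$ tokens in each of $N/q$ coordinates, so every node sends and receives $O(N)$ numbers. This proves (c).

\emph{Step 3: privacy.} Fix an observer $i$ and a target $j\ne i$. Changing one summand changes $z_j$ by a vector $\Delta$ with $\|\Delta\|_\infty\le2C_0/\sqrt N$. We reveal all collectors' totals to $i$. They determine the messages on the tree. We now find a deterministic shift of the noise in the group of $j$ that undoes the change in this enlarged view.

Call a coordinate $l$ \emph{exposed} if $i$ is its collector, or if $i$ follows $j$ on the same token. The first condition holds for at most a $1/q$ fraction of the slopes. So does the second, because it prescribes the value of $\langle b,v_h-v_{h'}\rangle$ for two different layers $h,h'$.
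\begin{itemize}
\item In an exposed coordinate, shift the noise of the token of $j$ by $-\Delta_l$. This token then changes only before $j$ adds its value. Node $i$ does not precede $j$ on it, since $i$ follows $j$ or lies in the last layer.
\item In any other coordinate, choose $q-1$ tokens that avoid $i$ and shift the noise of each by $-\Delta_l/(q-1)$. The total is unchanged. If $i$ lies on the remaining token, that token has not passed $j$ when $i$ sees it, so it is unchanged as well.
\end{itemize}
In both cases everything that $i$ sees is unchanged. The squared norm of the shift is at most
$$
\Bigl(\frac{2N}q+\frac N{q-1}\Bigr)\frac{4C_0^2}N\le\frac{16C_0^2}q .
$$
The two views are thus the same function of two Gaussian vectors with covariance $\sigma^2I$ whose means differ by this shift. Taking $q\sigma^2=16C_0^2/\mu^2$ proves (b). It gives $\mu^2V=16C_0^2J$, which proves (a).
\end{proof}

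\section{Proof of Corollary~\ref{cor:learning}}

\begin{proof}
(a) In each step, sum the clipped gradients with the protocol of Theorem~\ref{thm:efficient} at privacy level $\mu/\sqrt S$. All nodes obtain the same noisy sum and make the same update. The inputs of a step depend only on the data and on earlier outputs, which are in the observer's view. Adaptive composition gives $\mu$-GDP.

(b) Put $q^{-1}=0$. The recursion reads
$$
q^t=(1-\eta_t)W_{t-1}q^{t-1}+\eta_tx-\eta_t\xi^t .
$$
With the output $\theta_o^T=(W_{T-1}q^{T-1})_o$, this is a plain $T$-round protocol. Let $\mathcal E$ be the supremum over $x$ of $\E(\theta_o^T-\frac1n\sum_kx_k)^2$, which is twice the worst excess risk. We may assume $\mathcal E\le1/16$.

The input $x=0$ gives $V\le\mathcal E$. The input $x=\mathbf 1-e_o$ gives $\sum_{j\ne o}a_j\ge1-\frac1n-\frac14\ge\frac14$. Hence $\sum_{j\ne o}a_j^2\ge1/(16n)$, and some $j\ne o$ has $a_j\ge1/(4n)$. Apply~\eqref{eq:lower} with $\chi_j^2\le2\mu^2$, and apply~\eqref{eq:hcr} to the output. This gives
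$$
\frac1{32\,n\mu^2}\le\frac{6D^\alpha}m\min\Bigl\{T+1,\frac{2n}m\Bigr\}\,\mathcal E,
\qquad
\frac1{32\,n^2\mu^2}\le\mathcal E .
$$
Together these imply $\mathcal E\ge c\,\Phi_\alpha(T)/(n^2\mu^2)$.
\end{proof}

\end{document}
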